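\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{theoremA}{Theorem~\ref{t:main}}
\newtheorem*{theoremB}{Theorem~\ref{t:counter}}
\newtheorem*{theoremC}{Theorem~\ref{t:log}}
\theoremstyle{definition}
\newtheorem{question}[definition]{Question}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FD}{\dim_{\mathrm{fun}}}
\newcommand{\bFD}{\dim_{\mathrm{ba.fun}}}
\newcommand{\PP}{\dim_{\mathrm{p.VC}\Delta}}
\newcommand{\PPs}{\dim^{\mathrm{sm}}_{\mathrm{p.VC}\Delta}}
\newcommand{\rr}{\overline{r}}

\title{On the Rank Bounds for Persistent Pseudodimension:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

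\begin{document}
\maketitle

\begin{abstract}
The main theorem of Grigsby and Lindsey \cite{GL} places the persistent pseudodimension of a generic ReLU network between its functional dimension and the real row rank of a polynomial Jacobian. We show that the upper bound is false as stated, on a nonempty open set of parameters. It becomes true if one shatters only parametrically smooth batches, as is already required in the two outer quantities. We prove this corrected theorem, together with the original lower bound, in a few lines and at every parameter. For unrestricted batches we recover the upper bound almost everywhere, up to a factor of the depth times the logarithm of the number of neurons. The logarithm is necessary.
\end{abstract}

\section{Introduction}

In a regression problem one selects a function $F_\theta:\RR^{n_0}\to\RR$ from a family indexed by $\theta\in\Omega=\RR^D$, using a finite sample. Classical guarantees on unseen data depend on the size of the sets that the whole family can shatter, so they treat all parameters alike. How large a set can be shattered if $\theta$ must stay arbitrarily near a given $\theta_0$?

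Grigsby and Lindsey \cite{GL} call the answer the \emph{persistent pseudodimension}, $\PP(\theta_0)$. They compare it with the \emph{functional dimension} $\FD(\theta_0)$ of \cite{GLMW} (see also \cite{BP1,BP2}). Their main theorem \cite[Thm.~4]{GL} asserts that, for ReLU networks with one output,
\begin{equation}\label{eq:GL}
\FD(\theta_0)\ \le\ \PP(\theta_0)\ \le\ \rr(\theta_0):=\sup_{Z\in\mathbf Z} r_{\RR}\big(\mathbf JE^R_Z(\theta_0)\big)
\end{equation}
whenever $\theta_0$ is generic and supertransversal. Here $\mathbf Z$ is the collection of finite batches of inputs that are parametrically smooth for $\theta_0$. All we need to know about generic, supertransversal parameters is that they have full measure in $\Omega$ \cite[Lem.~12]{Masden}.

Our aim is a simpler proof of this theorem, but \emph{it cannot be proved as stated: the second inequality in \eqref{eq:GL} is false}. The outer terms are suprema over smooth batches, while the middle term is a supremum over all batches. Write $\PPs$ for the middle term computed on smooth batches only. With this change the theorem holds, and needs no hypothesis on the parameter.

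\begin{theoremA}
For every architecture with one output and every $\theta_0\in\Omega$,
\[\FD(\theta_0)\le\PPs(\theta_0)\le\rr(\theta_0).\]
In particular, $\FD(\theta_0)\le\PP(\theta_0)$.
\end{theoremA}

The main simplification is in the lower bound. In \cite{GL} it is derived from a local product structure for batch fibers, using the inverse function theorem and ranks over a polynomial ring; an analogue for the fat-shattering dimension is credited there to \cite{BP2}. We solve one linear system and move along a straight line. The upper bound is Dudley's argument for vector spaces of functions \cite{Dudley}, which is also the argument of \cite[Lem.~5.3]{GL}, and we claim no novelty for it. Neither half uses transversality or polyhedral complexes.

The next result shows that some change to \eqref{eq:GL} is unavoidable. It also disproves \cite[Conj.~1]{GL}, which predicts that $\FD=\PP$ almost everywhere.

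\begin{theoremB}[abridged]
For the architecture $(335,32|1)$, we have $\PP>\rr$ on a nonempty open set of parameters. For every constant $C$ there is an architecture with one hidden layer for which $\PP>C\,\rr$ almost everywhere.
\end{theoremB}

It is known that shallow networks can have VC dimension superlinear in their number of parameters. See Sakurai \cite{Sakurai} and \cite[Ch.~6]{AB} for threshold networks, Csik\'os, Kupavskii and Mustafa \cite{CKM} for unions of half-spaces, and \cite[Lem.~3.8]{DHP} for ReLU networks. Our observation is that this growth is visible in arbitrarily small neighborhoods of a generic parameter, on inputs where many neurons vanish together. The explicit construction borrows two classical devices: grouping points by their label words, as in the threshold network bounds, and squaring a polynomial on the moment curve \cite{Gale}.

Finally, we prove a substitute for the upper bound that keeps the original definition of $\PP$.

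\begin{theoremC}
For an architecture with one output, $d$ layers and $N$ non-input neurons, almost every $\theta_0\in\Omega$ satisfies
\[\PP(\theta_0)\le 7d\log_2(2N)\,\FD(\theta_0)\le 7d\log_2(2N)\,\rr(\theta_0).\]
\end{theoremC}

Here we reduce locally to at most $\FD(\theta_0)$ parameters, using coordinates like those of \cite[Prop.~4.1]{GL}, and then apply the layer-by-layer count of \cite{BMM,BHLM}. A pseudodimension bound for affine subspaces of parameters also appears in \cite[Lem.~5.7]{Zhang}.

The remaining sections have the following contents.
\begin{itemize}
\item Section \ref{s:defs} fixes definitions.
\item Section \ref{s:main} contains the entire proof of Theorem \ref{t:main}.
\item Section \ref{s:counter} proves Theorem \ref{t:counter} and locates the faulty step in \cite{GL}.
\item Section \ref{s:log} proves Theorem \ref{t:log}.
\end{itemize}

\section{ReLU families and their local dimensions}\label{s:defs}

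\subsection{Networks and their polynomial pieces}

Fix an architecture $(n_0,\dots,n_{d-1}|n_d)$ with $n_d=1$, and put $N=n_1+\dots+n_d$. A parameter $\theta\in\Omega=\RR^D$ lists the weights and biases of affine maps $A^\ell:\RR^{n_{\ell-1}}\to\RR^{n_\ell}$, and
\[F_\theta=A^d\circ\sigma\circ A^{d-1}\circ\dots\circ\sigma\circ A^1,\]
where $\sigma(t)=\max\{0,t\}$ acts on each coordinate. The outputs of $A^\ell$ in this composition are the \emph{pre-activations} of layer $\ell$. A neuron is \emph{active} if its pre-activation is positive. We write $E_x(\theta)=\mathcal F(\theta,x)=F_\theta(x)$.

Once we prescribe which neurons in the layers before $\ell$ are active, each pre-activation of layer $\ell$ is given by a polynomial $q(\theta,x)$. This polynomial is affine in $x$ and has degree at most $\ell$ in $\theta$. It is the bias of its neuron plus terms not involving that bias. Let $\mathcal Q$ be the finite set of all these polynomials.

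\subsection{Ranks and persistent shattering}

Apart from $\PPs$, the notions below are those of \cite{GL}. A \emph{batch} is a finite subset of $\RR^{n_0}$. An input $z$ is \emph{(parametrically) smooth} for $\theta_0$ if $\mathcal F$ is $C^\infty$ near $(\theta_0,z)$, and $\mathbf Z$ denotes the set of batches of smooth inputs.

If $z$ is smooth, then $\mathcal F$ is a polynomial near $(\theta_0,z)$, since its derivatives of order $d+2$ vanish on a dense set. So $E_z$ agrees near $\theta_0$ with a unique polynomial $P_z\in R=\RR[\theta_1,\dots,\theta_D]$, denoted $E_z^R(\theta_0)$ in \cite{GL}.

\begin{definition}[real row rank, functional dimension]
For $Z\in\mathbf Z$, let $\mathbf JE^R_Z(\theta_0)$ be the matrix with rows $\nabla P_z\in R^D$, $z\in Z$.
\begin{enumerate}[(a)]
\item Its \emph{real row rank} $r_\RR(\mathbf JE^R_Z(\theta_0))$ is the dimension of the $\RR$-span of these rows. The supremum over $Z\in\mathbf Z$ is $\rr(\theta_0)$.
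\item The \emph{batch functional dimension} $\bFD(\theta_0,Z)$ is the dimension of the span of the vectors $\nabla P_z(\theta_0)\in\RR^D$, $z\in Z$. The supremum over $Z\in\mathbf Z$ is $\FD(\theta_0)$.
\end{enumerate}
\end{definition}

\begin{definition}[persistent pseudodimension]
A parameter $\theta$ \emph{realizes} a sign pattern $s\in\{\pm1\}^Z$ on a batch $Z$ if
\[s_z\big(E_z(\theta)-E_z(\theta_0)\big)>0\quad\text{for all }z\in Z.\]
The batch is \emph{persistently pseudoshattered} at $\theta_0$ if every $s$ is realized by parameters arbitrarily close to $\theta_0$. Let $\psi_Z(\theta_0)$ be the largest size of a persistently pseudoshattered subset of $Z$, and set
\[\PP(\theta_0)=\sup_{\text{all batches }Z}\psi_Z(\theta_0),\qquad \PPs(\theta_0)=\sup_{Z\in\mathbf Z}\psi_Z(\theta_0).\]
\end{definition}

\section{Bounds on smooth batches}\label{s:main}

\begin{theorem}\label{t:main}
For every $\theta_0\in\Omega$ and every $Z\in\mathbf Z$,
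\begin{equation}\label{eq:batch}
\bFD(\theta_0,Z)\le\psi_Z(\theta_0)\le r_\RR\big(\mathbf JE^R_Z(\theta_0)\big).
\end{equation}
Consequently $\FD(\theta_0)\le\PPs(\theta_0)\le\rr(\theta_0)$, and $\FD(\theta_0)\le\PP(\theta_0)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Choose $Y\subseteq Z$ of size $\bFD(\theta_0,Z)$ such that the vectors $\nabla P_y(\theta_0)$, $y\in Y$, are linearly independent. Given $s\in\{\pm1\}^Y$, there is then a $v\in\RR^D$ with $\nabla P_y(\theta_0)\cdot v=s_y$ for all $y\in Y$. Since
\[E_y(\theta_0+\tau v)-E_y(\theta_0)=\tau s_y+O(\tau^2),\]
the parameter $\theta_0+\tau v$ realizes $s$ for all small $\tau>0$. So $Y$ is persistently pseudoshattered.

\emph{Upper bound.} Let $Y\subseteq Z$ be persistently pseudoshattered, and suppose that $\sum_{y\in Y}c_y\nabla P_y=0$ with $c_y\in\RR$. Then $\sum_y c_yP_y$ is constant, so
\[\sum_{y\in Y}c_y\big(E_y(\theta)-E_y(\theta_0)\big)=0\]
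for all $\theta$ near $\theta_0$. Take such a $\theta$ realizing a pattern $s$ with $c_ys_y\ge0$ for all $y$. Each summand is nonnegative, and is positive unless $c_y=0$. Hence all $c_y$ vanish, and the $|Y|$ rows $\nabla P_y$ are independent over $\RR$.

The remaining claims follow by taking suprema over $Z\in\mathbf Z$ in \eqref{eq:batch} and noting that $\PPs\le\PP$.
\end{proof}

\section{Nonsmooth batches: failure of the upper bound}\label{s:counter}

\subsection{The counterexamples}

In this section the architecture is $(n,k|1)$, and we write
\[F_\theta(x)=c+\sum_{j=1}^k a_j\,\sigma(\lambda_j(x)),\qquad \lambda_j(x)=w_j\cdot x+b_j.\]

\begin{lemma}\label{l:paths}
For every $\theta_0$, we have $\rr(\theta_0)\le k(n+1)+1$.
\end{lemma}

\begin{proof}
Let $z$ be smooth for $\theta_0$. By moving the biases, we find in any neighborhood of $\theta_0$ a nonempty open set on which each $\lambda_j(z)$ has a constant nonzero sign. Hence, as polynomials, $P_z=c+\sum_{j\in K}a_j(w_j\cdot z+b_j)$ for some $K\subseteq\{1,\dots,k\}$. So every $\nabla P_z$ lies in the real span of the gradients of the $k(n+1)+1$ monomials $c$, $a_jb_j$ and $a_jw_{ji}$.
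\end{proof}

\begin{proposition}\label{p:shatter}
Let $h,p,B$ be positive integers with $h>2^B$ and $n\ge h+2p+B$. Suppose that, at $\theta_0$, some $h$ hidden neurons have linearly independent weight vectors $w_j$ and nonzero output weights $a_j$ of a common sign. Then
\[\PP(\theta_0)\ge Bp\,(h-2^B).\]
\end{proposition}

\begin{proof}
Number these neurons $1,\dots,h$. Throughout the proof, $\lambda_j$, $a_j$ and $c$ denote the values at $\theta_0$. Put $T=p(h-2^B)$ and $\Gamma=\{1,\dots,T\}\times\{1,\dots,B\}$.

\emph{The batch.} The affine subspace $H=\{\lambda_1=\dots=\lambda_h=0\}$ of $\RR^n$ has dimension $n-h\ge2p+B$. Choose an injective affine map $\iota:\RR^{2p}\times\RR^B\to H$, and let $Z$ consist of the $BT$ distinct points
\[z_{t,i}=\iota\big((t,t^2,\dots,t^{2p}),\mathbf e_i\big),\qquad (t,i)\in\Gamma,\]
where $\mathbf e_1,\dots,\mathbf e_B$ is the standard basis of $\RR^B$. Since $\iota$ has an affine left inverse, every function of the form
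\begin{equation}\label{eq:affine}
z_{t,i}\mapsto g(i)+q(t),\qquad g\text{ arbitrary},\quad q\in\RR[t],\ \deg q\le2p,
\end{equation}
is the restriction to $Z$ of an affine function on $\RR^n$.

\emph{Splitting a subset into rectangles.} Let $S\subseteq\Gamma$. Sort the integers $1\le t\le T$ into at most $2^B$ classes according to the set $\{i:(t,i)\in S\}$. Cut each class into blocks of size $p$ and at most one smaller block. There are at most $T/p+2^B=h$ blocks in all. Adding empty rectangles if necessary, we obtain
\[S=\bigsqcup_{j=1}^h I_j\times J_j,\qquad |I_j|\le p.\]

\emph{One neuron for each rectangle.} By \eqref{eq:affine}, there are affine functions $u_j$ on $\RR^n$ with
\[u_j(z_{t,i})=\mathbf 1_{J_j}(i)-\prod_{t'\in I_j}(t-t')^2.\]
The product is $0$ if $t\in I_j$ and is at least $1$ otherwise. Therefore $\sigma(u_j(z_{t,i}))=\mathbf 1_{I_j\times J_j}(t,i)$.

Let $a$ be one of $a_1,\dots,a_h$ with least absolute value. For $\tau>0$, form $\theta_\tau$ from $\theta_0$ by replacing $\lambda_j$ with $\lambda_j+\tau u_j$ for $j\le h$, and $c$ with $c-\tau a/2$. As $\lambda_1,\dots,\lambda_h$ vanish on $Z$,
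\[F_{\theta_\tau}(z_{t,i})-F_{\theta_0}(z_{t,i})=\tau\Big(\sum_{j=1}^h a_j\mathbf 1_{I_j\times J_j}(t,i)-\frac a2\Big).\]
This has the sign of $a$ on $S$ and the opposite sign on $\Gamma\setminus S$. Since $S$ was arbitrary and $\theta_\tau\to\theta_0$ as $\tau\to0$, the batch $Z$ is persistently pseudoshattered.
\end{proof}

\begin{theorem}\label{t:counter}\
\begin{enumerate}[(a)]
\item For the architecture $(335,32|1)$, on the nonempty open set where the $w_j$ are linearly independent and the $a_j$ are positive,
\[\PP(\theta_0)\ge10800>10753\ge\rr(\theta_0).\]
\item Let $B\ge1$ be an integer and $k=2^{B+2}$. For the architecture $(3k,k|1)$, almost every $\theta_0$ satisfies
\[\PP(\theta_0)\ge Bk^2/4\qquad\text{and}\qquad\rr(\theta_0)\le4k^2.\]
\end{enumerate}
In particular, there are generic, supertransversal parameters with $\PP>\rr\ge\FD$.
\end{theorem}

\begin{proof}
The bounds on $\rr$ come from Lemma \ref{l:paths}, as $32\cdot336+1=10753$ and $k(3k+1)+1\le4k^2$.

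For (a), apply Proposition \ref{p:shatter} with $(h,p,B)=(32,150,3)$. Here $h+2p+B=335$ and $Bp(h-2^B)=3\cdot150\cdot24=10800$.

For (b), almost every parameter has independent $w_j$ and nonzero $a_j$, and at least half of the $a_j$ then share a sign. Apply the proposition with $h=k/2$ and $p=k$. Here $h+2p+B\le3k$ and $h-2^B=k/4$.

Finally, the open set in (a) meets the full measure set of generic, supertransversal parameters, and $\rr\ge\FD$ by Theorem \ref{t:main}.
\end{proof}

\subsection{The reduction to smooth batches}

The proof of \eqref{eq:GL} in \cite{GL} passes through the identity $\PP=\PPs$ \cite[Prop.~3.15, Cor.~3.16]{GL}. Theorems \ref{t:main} and \ref{t:counter} show that this identity fails.

The argument offered for it fixes a radius $\epsilon'$ and chooses, for each sign pattern, a realizing parameter within $\epsilon'$ of $\theta_0$. It then moves a nonsmooth input to a smooth one, by so little that these finitely many parameters keep their signs. But the permitted displacement depends on the chosen parameters, and hence on $\epsilon'$, whereas persistence requires a single batch for all radii. In our example, once $z$ is moved so that $\lambda_j(z)\ne0$, the perturbation $\tau u_j$ can no longer switch neuron $j$ on or off at $z$ when $\tau$ is small.

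\begin{remark}
The results of \cite{GL} on a fixed smooth batch, namely the product structure and the batch bounds \cite[Thms.~1 and 2]{GL}, do not use this step.
\end{remark}

\section{Functional dimension bounds shattering on all batches}\label{s:log}

We first show that, near almost every parameter, the family has no more than $\FD(\theta_0)$ effective coordinates. We use two standard facts \cite[Ch.~2]{BCR}: a projection of a semialgebraic set is semialgebraic, and the boundary of a semialgebraic subset of $\RR^D$ has measure zero.

\begin{lemma}\label{l:slice}
For almost every $\theta_0$ there are a neighborhood $U$ of $\theta_0$ and an affine subspace $\Lambda\subseteq\Omega$, with $1\le\dim\Lambda\le\FD(\theta_0)$, such that
\[\{F_\theta:\theta\in U\}\subseteq\{F_\theta:\theta\in\Lambda\}.\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of pairs $(\theta,x)$ at which no hidden pre-activation vanishes. It is a finite union of open semialgebraic sets, on each of which $\mathcal F$ is a polynomial. Let $\Omega'$ be the set of $\theta$ with $q(\theta,0)\ne0$ for all $q\in\mathcal Q$. Each $q(\cdot,0)$ is a nonzero polynomial because of its bias term, so $\Omega'$ is open and has full measure. For $\theta\in\Omega'$, the inputs $x$ with $(\theta,x)\notin\mathcal G$ lie in finitely many hyperplanes.

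Put $V(\theta)=\operatorname{span}\{\nabla E_x(\theta):(\theta,x)\in\mathcal G\}$. The set $\{\theta:\dim V(\theta)\ge j\}$ is semialgebraic, being the projection of the set of $(\theta,x_1,\dots,x_j)$ with all $(\theta,x_i)\in\mathcal G$ and the $\nabla E_{x_i}(\theta)$ independent. So almost every $\theta_0$ has a neighborhood in $\Omega'$ on which $\dim V$ is a constant $f$. Fix such a $\theta_0$. We have $f\le\FD(\theta_0)$ since points of $\mathcal G$ are smooth, and $f\ge1$ since the derivative in the output bias is $1$.

Choose $y_1,\dots,y_f$ with $(\theta_0,y_i)\in\mathcal G$ and the $\nabla E_{y_i}(\theta_0)$ independent. Split the coordinates as $\theta=(u,v)\in\RR^f\times\RR^{D-f}$ so that $(\partial E_{y_i}/\partial u_j)$ is invertible at $\theta_0=(u_0,v_0)$. By the inverse function theorem,
\[\Phi(\theta)=\big((E_{y_1}(\theta),\dots,E_{y_f}(\theta)),\,v\big)\]
maps a neighborhood $U\subseteq\Omega'$ of $\theta_0$ diffeomorphically onto a product of two open balls. Take $U$ so small that $\dim V(\theta)=f$ and $(\theta,y_i)\in\mathcal G$ for all $\theta\in U$ and all $i$. The vectors $\nabla E_{y_i}(\theta)$ then form a basis of $V(\theta)$ throughout $U$. Let $\Lambda=\{v=v_0\}$.

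Given $\theta\in U$ with $\Phi(\theta)=(\eta,v)$, the path
\[\gamma(t)=\Phi^{-1}\big(\eta,(1-t)v+tv_0\big),\qquad 0\le t\le1,\]
joins $\theta$ to a point of $\Lambda$. Each $E_{y_i}$ is constant along it, so $\gamma'(t)\perp V(\gamma(t))$. Thus the Lipschitz function $t\mapsto E_x(\gamma(t))$ has derivative zero whenever $(\gamma(t),x)\in\mathcal G$. For each $t$ this condition holds for almost every $x$. By Fubini's theorem, for almost every $x$ it holds for almost every $t$. Hence $F_\theta(x)=F_{\gamma(1)}(x)$ for almost every $x$, and by continuity for every $x$.
\end{proof}

We also need the following form of Warren's bound (\cite[Thm.~8.3]{AB}, \cite[Lem.~17]{BHLM}). If $q_1,\dots,q_M$ are real polynomials of degree at most $d$ in $f\le M$ variables, then
\begin{equation}\label{eq:warren}
\#\big\{(\mathbf 1[q_1(u)>0],\dots,\mathbf 1[q_M(u)>0]):u\in\RR^f\big\}\le2\,(2eMd/f)^f.
\end{equation}

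\begin{theorem}\label{t:log}
For almost every $\theta_0\in\Omega$,
\[\PP(\theta_0)\le7d\log_2(2N)\,\FD(\theta_0)\le7d\log_2(2N)\,\rr(\theta_0).\]
\end{theorem}

\begin{proof}
The second inequality follows from Theorem \ref{t:main}. For the first, take $\theta_0$ and $\Lambda\cong\RR^f$ as in Lemma \ref{l:slice}. Let $Z$ be a persistently pseudoshattered batch of size $m$; we may assume $m\ge f$. By the lemma, all $2^m$ sign patterns on $Z$ are realized by parameters in $\Lambda$.

For $\theta\in\Lambda$, record layer by layer which hidden neurons are active at each $z\in Z$. At layer $d$, record which of the differences $E_z(\theta)-E_z(\theta_0)$ are positive. Once the records before layer $\ell$ are fixed, the record at layer $\ell$ states which of $mn_\ell$ fixed polynomials on $\Lambda$, of degree at most $d$, are positive. By \eqref{eq:warren} it takes at most $(4emNd/f)^f$ values. Therefore
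\[2^m\le(4emNd/f)^{fd}.\]
Put $\mu=m/(fd)$. As $d\le N$ and $4e<11$, we get $2^\mu\le11N^3\mu$. If $\mu\ge4$, then $\mu\le2^{\mu/2}$, and so $\mu\le2\log_2(11N^3)\le7\log_2(2N)$. If $\mu<4$, then $\mu\le7\log_2(2N)$ holds trivially. Since $f\le\FD(\theta_0)$, the proof is complete.
\end{proof}

\begin{remark}
In Theorem \ref{t:counter}(b) we have $d=2$, $N=k+1$ and $\PP\ge\frac1{16}(\log_2k-2)\,\rr$. So for one hidden layer the factor in Theorem \ref{t:log} has the best possible order in $N$. We do not claim that its dependence on $d$ is sharp.
\end{remark}

Our counterexamples use nonsmooth inputs, so they leave open the following version of the conjecture of Grigsby and Lindsey.

\begin{question}
Is $\PPs(\theta_0)=\FD(\theta_0)$ for almost every $\theta_0\in\Omega$?
\end{question}

\end{document}
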